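# The Critical Homogeneity Exponent of Event-Triggered Extended State Observers for Uncertain Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when a homogeneous event-triggered extended state observer with a fixed gain can exactly reconstruct the state and the Itô total disturbance of an uncertain integrator chain of order $n$. Exactness means that the errors vanish with the triggering threshold, locally uniformly after any prescribed time and with any prescribed probability less than one. If the noise intensity is bounded and bounded away from zero, suitable coefficients exist if and only if the exponent $\nu\in(1-1/n,1)$ of the observer is at most $(2n-1)/(2n+1)$. This value lies beyond the sliding-mode exponent: the last injection is a negative power of the output error, linearized within the threshold. Below the critical value, sufficiency needs no growth or moment bounds and extends to disturbance cancellation in closed loop. Above it, the sharp order of the residual error is found for the constructed observer under nondegenerate noise. For first-order plants with a Brownian disturbance, the critical gain is computed explicitly.

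**Index Terms**—Stochastic systems, extended state observer, event-triggering mechanism, homogeneity, exact estimation, colored noise.

## I. Introduction

Most controlled plants are subject to disturbances that cannot be modeled, and many of these disturbances are random. Active disturbance rejection control (ADRC) [1] merges them with the unknown dynamics into one signal, the total disturbance. An extended state observer (ESO) estimates this signal, and the controller subtracts the estimate. Whatever the ESO misses remains in the loop, so its attainable accuracy is a basic question for ADRC.

Convergence of linear and fractional-power ESOs for deterministic plants was proved in [2], [3], and an event-triggered ESO was introduced in [4]. Wu, Deng, Zhou and Zhao [5] treated integrator chains of order $n$ driven by bounded and colored noises. Their linear ESO with gain $r$ estimates the $i$th state with an error of order $r^{-(n+3/2-i)}$. They obtained a faster decay in $r$ for a homogeneous ESO whose $i$th injection is the power $i\nu-(i-1)$ of the output error. The closed loop with a linear ESO was analyzed in [6]. In both papers the error bounds vanish only as $r\to\infty$. It is natural to ask how far the advantage of nonlinearity goes. Can $\nu$ be chosen so that a finite gain removes the error altogether?

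For Lipschitz disturbances the answer is known. At $\nu=n/(n+1)$ the last injection is a sign function, and the ESO becomes Levant's exact differentiator [7]. This exponent is the endpoint of the Lyapunov theory of homogeneous observers [8]–[10]. The recent optimal exact differentiators of [11] also rest on a Lipschitz bound. A disturbance containing colored noise, however, has nowhere differentiable paths, and the stochastic super-twisting analysis of [12] gives convergence to a zone that depends on the noise intensity. Hölder disturbances have been rejected by fractional-order sliding modes [13], which use operators with memory. To our knowledge, no exactness result for such disturbances is available for an ESO of the usual dimension $n+1$.

In this paper we continue the observer of [5] past the sliding-mode endpoint, where its last exponent becomes negative. The contributions are as follows.

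a) For every $n$ and every $\nu\in(1-1/n,1)$, coefficients are constructed that give a pathwise error bound. This extends finite-time exact estimation, in the limit of a vanishing threshold, from Lipschitz disturbances to Hölder disturbances of any exponent.

b) For Itô disturbances whose intensity is bounded and bounded away from zero, exactness with a finite gain (Definition 3.1) is achievable if and only if $\nu\le(2n-1)/(2n+1)$. Strictly below this value, the disturbance is also cancelled in closed loop after an initial observation period.

c) Above this value, and for nondegenerate noise, the error of the constructed observer has matching upper and lower bounds in $r$. The lower bound holds for all coefficients.

d) For $n=1$, $\nu=1/3$ and a Brownian disturbance, the gain separating convergence from divergence is found in closed form.

Section II formulates the problem. Section III gives the design and the main results, Section IV treats the first-order example, and Section V concludes. The proofs are in Appendices A–D.

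## II. Problem formulation and preliminaries

We write $\mathbb E$ for expectation, $\|\cdot\|$ for the Euclidean norm, and $|E|$ for the Lebesgue measure of a set $E$. Put $\langle s\rangle^\theta=\operatorname{sign}(s)|s|^\theta$ and $\operatorname{osc}_I g=\sup_{s,t\in I}|g(t)-g(s)|$. Unnumbered constants $c,C>0$ may change from line to line.

Han's function [1] is
$$\operatorname{fal}(s,\theta,\delta)=s\max\{|s|,\delta\}^{\theta-1},\qquad\delta>0 .$$
It is linear for $|s|\le\delta$ and equals $\langle s\rangle^\theta$ elsewhere. We allow $\theta\in[-1,1]$, and the function is then globally Lipschitz in $s$. If $|\kappa|\le\delta$, then $\max\{|s+\kappa|,\delta\}$ lies between $(|s|+\delta)/3$ and $|s|+\delta$. Hence
$$|\operatorname{fal}(s+\kappa,\theta,\delta)|\le3(|s|+\delta)^\theta .\tag{1}$$

**Definition 2.1.** A function $W$ is homogeneous of degree $d$ with weights $m_i>0$ if $W(\lambda^{m_1}z_1,\lambda^{m_2}z_2,\dots)=\lambda^dW(z)$ for all $z$ and all $\lambda>0$.

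**Lemma 2.1** (Remez inequality [14, Section 5.1]). *Let $p$ be a real polynomial of degree at most $n$, let $J$ be a compact interval, and let $E\subset J$ have positive measure. Then $\max_J|p|\le(4|J|/|E|)^n\sup_E|p|$.*

Let $B$ be a finite-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Consider the plant
$$\begin{cases}\dot x_i=x_{i+1},& 1\le i<n,\\ \dot x_n=f(t,x,v)+u,\\ y=x_1,\end{cases}\tag{2}$$
where $x=(x_1,\dots,x_n)$ and $f$ is unknown. The noise $v$ is a vector Itô process whose coefficients have locally bounded paths. This includes the bounded noise and the Ornstein–Uhlenbeck colored noise of [5]. The total disturbance is $x_{n+1}(t)=f(t,x(t),v(t))$.

**Assumption (A1).** The function $f$ has continuous first derivatives in $(t,x,v)$ and continuous second derivatives in $v$. The input $u$ is progressively measurable, has locally bounded paths, and does not depend on the observer. Initial values are deterministic, and the solution of (2) exists on $[0,\infty)$.

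Under (A1), Itô's formula gives
$$dx_{n+1}=b(t)\,dt+\sigma(t)\,dB(t),\tag{3}$$
where $b$ and $\sigma$ have locally bounded paths. In particular, $x_{n+1}$ is almost surely locally Hölder continuous with every exponent below $1/2$. We refer to [15] for this fact and for the standard martingale inequalities used below.

Some results need one of the following conditions.

**Assumption (A2).** There is a constant $\bar\sigma$ with $\|\sigma(t)\|\le\bar\sigma$ for all $t$, almost surely.

**Assumption (A3).** There is a constant $\underline\sigma>0$ with $\|\sigma(t)\|\ge\underline\sigma$ for all $t$, almost surely.

**Remark 2.1.** Assumption (A1) contains no growth condition on $f$ and no moment bound on $x$. All three assumptions hold for the plant simulated in [5, Section IV].

## III. Event-triggered ESO design and main results

Fix $\nu\in(1-1/n,1)$ and set
$$m=\frac1{1-\nu},\qquad\alpha=m-n>0,\qquad m_i=m+1-i,\qquad\nu_c=\frac{2n-1}{2n+1}.\tag{4}$$
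The number $\alpha$ increases with $\nu$. It equals $1$ at the sliding-mode exponent $n/(n+1)$ and equals $1/2$ at $\nu_c$.

The ESO is
$$\begin{cases}\dot{\hat x}_i=\hat x_{i+1}+g_i,&1\le i<n,\\ \dot{\hat x}_n=\hat x_{n+1}+g_n+u,\\ \dot{\hat x}_{n+1}=g_{n+1},\end{cases}\tag{5}$$
with gain $r>0$ and injections
$$g_i(t)=a_i\,r^{i\alpha/m}\operatorname{fal}\big(y(t_k)-\hat x_1(t),\ i\nu-(i-1),\ \delta\big),\qquad t\in[t_k,t_{k+1}).\tag{6}$$
The execution times are generated by the event-triggering mechanism (ETM)
$$t_1=0,\qquad t_{k+1}=\inf\{t>t_k:\ |y(t)-y(t_k)|\ge\delta\}.\tag{7}$$

Outside the linear zone, (6) is the injection of [5] with the same gain $r$. The linear zone has the width of the triggering threshold. Since $y$ is continuous, each bounded interval contains finitely many events. Thus (5)–(7) has a unique global solution for every $\delta>0$.

Define the errors and their weighted size by
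$$e_i=x_i-\hat x_i,\qquad\rho(e)=\max_{1\le i\le n+1}|e_i|^{2/(2n+3-2i)} .$$

For fixed $\delta$, the estimate $\hat x_{n+1}$ is absolutely continuous, so it cannot coincide with a process of nonzero quadratic variation. As with ideal sliding motion [16], exactness is therefore defined through a vanishing boundary layer.

**Definition 3.1.** For given $\nu$ and $a_1,\dots,a_{n+1}$, the ESO is *exact with finite gain* if, for every $T>0$ and $\eta\in(0,1)$, there is $r>0$ such that
$$\liminf_{\delta\to0}P\Big\{\max_{[T,H]}\rho(e)<\Lambda\Big\}\ge1-\eta\qquad\text{for all }H>T,\ \Lambda>0 .$$

The gain is thus chosen before the accuracy $\Lambda$, the horizon $H$ and the threshold $\delta$.

The first result is deterministic.

**Theorem 3.1.** *For every $n\ge1$ and $\nu\in(1-1/n,1)$ there are positive numbers $a_1,\dots,a_{n+1},c_0,C_0$ with the following property. Let $x_{n+1}$ be any continuous function, let $r,\delta>0$, and put*
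$$T_r=C_0\max_i\big(|e_i(0)|/r^\alpha\big)^{1/m_i}.$$
*Suppose that $t>0$, $t\ge T_r$, $h\ge0$ and*
$$|x_{n+1}(t)-x_{n+1}(t-s)|\le c_0r^\alpha\max\{s,h\}^\alpha,\qquad0\le s\le t.\tag{8}$$
*Then, on $[t-h,t]\cap[0,t]$,*
$$|e_i|\le C_0r^\alpha\big(h+(\delta/r^\alpha)^{1/m}\big)^{m_i},\qquad i=1,\dots,n+1.\tag{9}$$

*Proof.* See Appendix A.

**Remark 3.1.** Let $0<\alpha\le1$, and suppose that $|x_{n+1}(t)-x_{n+1}(s)|\le L|t-s|^\alpha$ for all $s,t$. Taking $r^\alpha=L/c_0$ and $h=0$ gives
$$|e_i(t)|\le CL^{(i-1)/m}\delta^{m_i/m}\qquad\text{for all }t\ge T_r,\tag{10}$$
and $T_r$ does not depend on $\delta$. For $\alpha=1$ this is the accuracy of [7].

The order in (10) is optimal for estimators fed by (7). Indeed, take $u=0$ and $y=\pm\frac\delta2\sin(wt)$ with $w=(L/\delta)^{1/m}$. Both outputs satisfy the Hölder bound and generate the same data. On one of them, any estimator errs by at least $\frac12L^{(i-1)/m}\delta^{m_i/m}$ at arbitrarily late times.

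For Itô disturbances we have the following sufficiency theorem.

**Theorem 3.2.** *Suppose that (A1) holds. Take the coefficients of Theorem 3.1, and let $T>0$.*

*(i) Let $\nu<\nu_c$. There is an almost surely finite random variable $r^*$, determined by $e(0)$ and the path of $x_{n+1}$ on $[0,T]$, with the following property. Almost surely, for all $r\ge r^*$, all $H>T$ and all sufficiently small $\delta$,*
$$\max_{[T,H]}|e_i|\le Cr^\alpha(\delta/r^\alpha)^{m_i/m},\qquad i=1,\dots,n+1.\tag{11}$$
*Here $C$ depends only on $n$ and $\nu$. The required smallness of $\delta$ depends on $r$, $H$ and the path.*

*(ii) Let $\nu=\nu_c$, and suppose that (A2) also holds. For every $\eta\in(0,1)$ there is a constant $r^*$ such that, for all $r\ge r^*$ and $H>T$,*
$$\liminf_{\delta\to0}P\Big\{\max_{[T,H]}|e_i|\le\delta^{(1-\eta)m_i/m}\ \text{ for all }i\Big\}\ge1-\eta.\tag{12}$$

*Proof.* See Appendix B.

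**Remark 3.2.** A linear ESO also has vanishing errors if its gain tends to infinity, but its transient then peaks without bound in general. In Theorem 3.2 the injections outside the linear zone do not depend on $\delta$. On each path, $\max_{[0,T]}\|e\|$ stays bounded as $\delta\to0$, by Lemma A.2 below.

A dwell time of order $o(\delta)$ may be added to (7) without affecting Theorem 3.2. Since $\dot y$ is bounded on $[0,H]$, it is inactive there for small $\delta$.

The converse applies to general injections.

**Theorem 3.3.** *Suppose that (A1) and (A3) hold. There is $\gamma_0>0$, depending only on $n$ and $\underline\sigma$, with the following property. Let $\Lambda>0$ and $0<\delta\le\Lambda^{n+1/2}$. Let the $g_i$ in (5) be any progressively measurable, locally integrable processes such that*
$$|g_i(t)|\le\gamma_0\big(|e_1(t)|+\delta\big)^{1-\frac{2i}{2n+1}}\quad(1\le i\le n+1)\qquad\text{whenever }\rho(e(t))\le\Lambda.\tag{13}$$
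*Then, for all $t_0\ge0$ and $l>0$,*
$$P\Big\{\max_{[t_0,t_0+l]}\rho(e)<\Lambda\Big\}\le\frac{7\Lambda}{\underline\sigma^2l}+P\Big\{\int_{t_0}^{t_0+l}|b|\,dt\ge\sqrt\Lambda\Big\}.\tag{14}$$

*Proof.* See Appendix C.

With fixed gains and the ETM (7), both the linear ESO and Levant's differentiator satisfy (13) for small $\Lambda$. For the family (6) we obtain the following.

**Theorem 3.4.** *Suppose that (A1) and (A3) hold.*

*(i) Let the coefficients $a_i$ be arbitrary. Let either $\nu>\nu_c$ with $r$ arbitrary, or $\nu=\nu_c$ with $r$ sufficiently small. Then, for all $0\le T<H$,*
$$\lim_{\Lambda\to0}\ \limsup_{\delta\to0}P\Big\{\max_{[T,H]}\rho(e)<\Lambda\Big\}=0.\tag{15}$$

*(ii) Let $\nu>\nu_c$, take the coefficients of Theorem 3.1, and put $h_r=r^{-2\alpha/(2\alpha-1)}$. For every $t>0$ and $\eta\in(0,1)$ there are $c,C,r^*>0$ such that*
$$P\Big\{c\,h_r\le\max_{[t-h_r,t]}\rho(e)\le C\,h_r\Big\}\ge1-\eta\tag{16}$$
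*whenever $r\ge r^*$ and $0<\delta\le(ch_r)^{n+1/2}$.*

*Proof.* See Appendix C.

Theorems 3.2 and 3.4(i) together answer the question raised in the Introduction.

**Corollary 3.1.** *Suppose that (A1)–(A3) hold and $\nu\in(1-1/n,1)$. There are coefficients for which the ESO (5)–(7) is exact with finite gain if and only if*
$$\nu\le\frac{2n-1}{2n+1}.$$

**Remark 3.3.** By (16), for $\nu>\nu_c$ the nonlinear ESO with gain $r$ has the accuracy of a linear ESO with gain $r^{2\alpha/(2\alpha-1)}$. The resulting decay exponent of $e_i$ is
$$\frac{2\alpha}{2\alpha-1}\Big(n+\frac32-i\Big).$$
This is the value taken by the exponent in [5, Theorem III.2] at the excluded value $\mu=2[n\nu-(n-1)]$ of its free parameter. That theorem requires $\alpha>1$. The exponent becomes infinite at $\alpha=1/2$, which is where exactness begins.

The last result of this section concerns the closed loop.

**Corollary 3.2.** *Suppose that (A1) holds for $u\equiv0$. Let $\nu<\nu_c$, and take the coefficients and $r^*$ of Theorem 3.2(i). Apply*
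$$u(t)=0\quad(t<T),\qquad u(t)=\sum_{i=1}^nd_i\hat x_i(t)-\hat x_{n+1}(t)\quad(t\ge T).$$
*Let $A_d$ be the companion matrix with last row $(d_1,\dots,d_n)$. Almost surely, for all $r\ge r^*$ and $H>T$, the closed-loop solution exists on $[0,H]$ for small $\delta$, and*
$$\max_{T\le t\le H}\big\|x(t)-\exp\big((t-T)A_d\big)x(T)\big\|=O(\delta^{\alpha/m})\qquad(\delta\to0).\tag{17}$$

*Proof.* See Appendix B.

If $A_d$ is Hurwitz, the limiting trajectory decays exponentially although the noise persists and the gain is fixed. For comparison, the closed-loop mean square bound in [6] is of order $1/r$.

## IV. An explicit example

Take $n=1$, $\nu=\nu_c=1/3$, and $x_2(t)=x_2(0)+\sigma B(t)$, where $B$ is scalar and $\sigma>0$ is constant. With $k_1=a_1r^{1/3}>0$ and $k_2=a_2r^{2/3}>0$, the ESO reads
$$\begin{cases}\dot{\hat x}_1=\hat x_2+k_1\operatorname{fal}\big(y(t_k)-\hat x_1,\tfrac13,\delta\big)+u,\\ \dot{\hat x}_2=k_2\operatorname{fal}\big(y(t_k)-\hat x_1,-\tfrac13,\delta\big).\end{cases}\tag{18}$$
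The exponents $(1/3,-1/3)$ replace the super-twisting exponents $(1/2,0)$.

If one formally sets $\delta=0$, the energy $\frac12e_2^2+\frac32k_2|e_1|^{2/3}$ has the constant drift $\sigma^2/2-k_1k_2$. The next theorem shows that the sign of this number governs the event-triggered system.

**Theorem 4.1.** *For (18) there are $c,C>0$, depending only on $k_1,k_2,\sigma$, such that the following hold.*

*(i) If $2k_1k_2>\sigma^2$, there are stopping times $\varpi_\delta$ with*
$$\mathbb E\varpi_\delta\le C\big(\rho(e(0))+\delta^{2/3}\big)$$
*such that, for every $H>0$, $\max_{[\varpi_\delta,\varpi_\delta+H]}\rho(e)\to0$ in probability as $\delta\to0$.*

*(ii) If $2k_1k_2<\sigma^2$, then $P\{\rho(e(t))\ge ct\}\ge c$ for all $\delta>0$ and all $t\ge C(\rho(e(0))+\delta^{2/3})$.*

*Proof.* See Appendix D.

The critical gain is therefore $r=\sigma^2/(2a_1a_2)$.

## V. Concluding remarks

For Itô disturbances of bounded, nondegenerate intensity, the homogeneous event-triggered ESO changes its behavior at $\nu=(2n-1)/(2n+1)$. Above this exponent, every finite gain leaves an error that a smaller threshold cannot remove. At and below it, suitable coefficients give exactness with finite gain.

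The design has two limitations. The linear zone must be matched to the triggering threshold, and the coefficients for general $n$ come from a compactness argument. Explicit coefficients, the critical gain for $n\ge2$, and the equality case of Theorem 4.1 remain open.

## APPENDIX A: Proof of Theorem 3.1

Set $z=e/r^\alpha$, $\zeta=x_{n+1}/r^\alpha$ and $\varepsilon=\delta/r^\alpha$. On $[t_k,t_{k+1})$ put $\kappa=(y(t_k)-y)/r^\alpha$ and $\phi_i=\operatorname{fal}(z_1+\kappa,1-i/m,\varepsilon)$. Then
$$\dot z_i=z_{i+1}-a_i\phi_i\quad(i\le n),\qquad dz_{n+1}=-a_{n+1}\phi_{n+1}\,dt+d\zeta,\qquad|\kappa|\le\varepsilon.\tag{A.1}$$
The last equation is understood in integrated form. The form of (A.1) is preserved by the rescaling
$$z_i\to\lambda^{-m_i}z_i(t_0+\lambda\,\cdot),\qquad\zeta\to\lambda^{-\alpha}\zeta(t_0+\lambda\,\cdot),\qquad(\kappa,\varepsilon)\to\lambda^{-m}\big(\kappa(t_0+\lambda\,\cdot),\varepsilon\big).\tag{A.2}$$

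For $\alpha<1$, the term $\phi_{n+1}$ is not bounded uniformly in $\varepsilon$. The first lemma controls it by limiting the time that $z_1$ spends near zero.

**Lemma A.1.** *Let $m>n$, $A>0$, $c>0$ and $0<\beta<1/n$. There are $\omega_0\in(0,1]$ and $K\ge1$ with the following property. Let $\varepsilon>0$, and let $z$ be continuous on a compact interval $I$ with $|I|\le1$, with $z_1,\dots,z_n$ absolutely continuous. Suppose that on $I$*
$$|\dot z_i-z_{i+1}|\le A(|z_1|+\varepsilon)^{1-i/m}\ \text{ a.e. }(i\le n),\qquad\max_{i\le n+1}|z_i|\ge c,\qquad\operatorname{osc}_Iz_{n+1}\le\omega_0 .$$
*Then $\int_I(|z_1|+\varepsilon)^{-\beta}dt\le K$.*

*Proof.* Fix $\gamma\in(\beta,1/n)$, and then $\theta\in(0,1/2)$ with $4(4\theta)^{1/n}\le\theta^\gamma$. By equivalence of norms there is $C_n$ such that
$$l^j|p^{(j)}(t_0)|\le C_n\max_{[t_0,t_0+l]}|p|,\qquad0\le j\le n,$$
for all polynomials $p$ of degree at most $n$. Choose $D\ge1$ with $2C_nD^{-n}<c$, and put $\omega_0=\theta D^{-n}/2$. Since $m>n$, there is $s_0\in(0,1]$ with
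$$Ds_0^{1/n}\le1,\qquad2A\sum_{i=1}^nD^is_0^{i/n-i/m}\le\theta/2 .$$

Let $\varepsilon\le s\le s_0$. Suppose that $|z_1|\le s$ on $J=[t_0,t_0+l]\subset I$, where $l\le Ds^{1/n}$. Put $p(t)=\sum_{j=0}^nz_{j+1}(t_0)(t-t_0)^j/j!$. Integrating the chain $n$ times gives
$$\max_J|z_1-p|\le\omega_0l^n+A\sum_{i=1}^nl^i(2s)^{1-i/m}\le\theta s.\tag{A.3}$$
In particular $|p|\le2s$ on $J$. If $l=Ds^{1/n}$, it follows that $|z_{j+1}(t_0)|\le2C_nsl^{-n}<c$ for all $0\le j\le n$, a contradiction. Hence every subinterval on which $|z_1|\le s$ is shorter than $Ds^{1/n}$, and (A.3) applies to it.

Let $E(s)=\{t\in I:|z_1(t)|<s\}$. If $E(s)=I$, then $|E(\theta s)|\le|I|\le Ds^{1/n}$. Otherwise, the closure $J$ of each component of $E(s)$ contains a point where $|z_1|=s$. By (A.3), $\max_J|p|\ge s/2$, while $|p|\le2\theta s$ on $E(\theta s)\cap J$. Lemma 2.1 yields
$$|E(\theta s)\cap J|\le4(4\theta)^{1/n}|J|\le\theta^\gamma|J|.$$
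Summing over the components, we obtain in both cases
$$|E(\theta s)|\le\max\{\theta^\gamma|E(s)|,\ Ds^{1/n}\}.$$

Put $s_k=\theta^ks_0$ and $K_1=\max\{s_0^{-\gamma},D\theta^{-\gamma}\}$. By induction, $|E(s_k)|\le K_1s_k^\gamma$ whenever $s_k\ge\varepsilon$. A time at which $s_{k+1}\le|z_1|+\varepsilon<s_k$ belongs to $E(s_k)$, and such a time exists only if $s_k>\varepsilon$. Therefore
$$\int_I(|z_1|+\varepsilon)^{-\beta}dt\le s_0^{-\beta}+K_1\theta^{-\beta}\sum_{k\ge0}s_k^{\gamma-\beta}=:K<\infty.\qquad\blacksquare$$

**Lemma A.2.** *There are positive numbers $a_1,\dots,a_{n+1},c_*,T_*$ and a continuous positive definite function $N$, homogeneous of degree one with weights $m_i$, with the following property. Let $z$ solve (A.1), let $\lambda>0$ and $t\ge t_0$, and suppose that*
$$N(z(t_0))\le\lambda,\qquad\varepsilon\le c_*\lambda^m,\qquad\max_{[t_0,t]}|\zeta-\zeta(t_0)|\le c_*\lambda^\alpha .$$
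*Then $N(z(t))\le2\lambda$. If moreover $t-t_0\ge T_*\lambda$, then $N(z(t))\le\lambda/2$.*

*Proof. Step 1: choice of $a_1,\dots,a_n$.* This step adapts the Lyapunov functions and the domination argument of [8]–[10].

Put $a_0=1$, $k_i=a_i/a_{i-1}$, $\xi_i=z_i/a_{i-1}$ and $s_i=\langle\xi_i\rangle^{1/m_i}$. For $i\le n$ define
$$Z_i=\frac{m_i}{2m}|s_i|^{2m}-\xi_i\langle s_{i+1}\rangle^{2m-m_i}+\frac{2m-m_i}{2m}|s_{i+1}|^{2m}.$$
This is a $C^1$ function of $(\xi_i,\xi_{i+1})$, homogeneous of degree $2m$. By Young's inequality, $Z_i\ge0$, with equality exactly when $s_i=s_{i+1}$.

Let $W_j=\sum_{i=j}^nZ_i$, $W=W_1$ and $U=\vartheta|s_{n+1}|^{2m}$. The function $W$ is positive on the compact set $\{\max_i|s_i|=1,\ \xi_1\xi_{n+1}\le0\}$. We can therefore fix $\vartheta>0$ so that
$$\xi\ne0\ \text{ and }\ W\le U\quad\Longrightarrow\quad\xi_1\xi_{n+1}>0.\tag{A.4}$$

In the variables $(\xi_j,\dots,\xi_{n+1})$, define
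$$D_j=\sum_{i=j}^nk_i\frac{\partial W_j}{\partial\xi_i}\big(\xi_{i+1}-\langle s_j\rangle^{m_{i+1}}\big),\qquad\Sigma_j=\Big\{\max_{i\ge j}|s_i|=1,\ W_j\ge U\Big\}.$$
We choose $k_n,\dots,k_1$ successively so that $D_j<0$ on the compact set $\Sigma_j$. For $j=n+1$ this set is empty. For $j\le n$ write $D_j=-k_jG_j+R_j$, where $R_j$ is continuous and independent of $k_j$, and
$$G_j=\big(\langle s_j\rangle^{2m-m_j}-\langle s_{j+1}\rangle^{2m-m_j}\big)\big(\langle s_j\rangle^{m_{j+1}}-\langle s_{j+1}\rangle^{m_{j+1}}\big)\ge0 .$$
At a point of $\Sigma_j$ with $G_j=0$ we have $s_j=s_{j+1}$, so $Z_j$ and its gradient vanish. Then $(\xi_{j+1},\dots,\xi_{n+1})\in\Sigma_{j+1}$ and $R_j=D_{j+1}<0$. Thus $G_j>0$ on the compact set $\Sigma_j\cap\{R_j\ge0\}$, and any sufficiently large $k_j$ works.

This fixes $a_1,\dots,a_n$. From now on, regard $W$ and $U$ as functions of $z$, and put $F_i(z)=z_{i+1}-a_i\langle z_1\rangle^{1-i/m}$. By homogeneity,
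$$\sum_{i=1}^n\frac{\partial W}{\partial z_i}F_i=D_1<0\qquad\text{on }\{W\ge U\}\setminus\{0\}.\tag{A.5}$$
Set $V=\max\{W,U\}$ and $N=V^{1/(2m)}$. Both functions are positive definite.

*Step 2: a differential inequality.* By (A.2), we may assume that $\lambda=1$, $t_0=0$ and $\zeta(0)=0$. Write $a=a_{n+1}\in(0,1]$ and $\phi=\phi_{n+1}$. The constants $c,C$ below depend neither on $a$ nor on the sufficiently small number $c_*$. Since $(1-\alpha)/m<1/n$, we can fix $q>1$ and $\beta\in(0,1/n)$ with $q(1-\alpha)/m\le\beta$.

The path $\bar z=(z_1,\dots,z_n,z_{n+1}-\zeta)$ is absolutely continuous and satisfies
$$|\dot{\bar z}_i-F_i(\bar z)|\le3a_ic_*^{1-i/m}+c_*\quad(i\le n),\qquad\dot{\bar z}_{n+1}=-a\phi .$$
Let $v_0=8^{-2m}$, and consider times at which $\bar z$ lies in the compact set $S=\{v_0\le V\le2\}$.

If $W(\bar z)\ge U(\bar z)$, then (A.5) and Young's inequality give, for small $c_*$,
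$$\tfrac d{dt}W(\bar z)\le-2c+Ca|\phi|\le-c+C(a|\phi|)^q .$$
If $W(\bar z)\le U(\bar z)$, then by (A.4) the numbers $z_1$ and $\bar z_{n+1}$ have the same sign and are bounded away from zero. For small $c_*$, the term $\phi$ has this sign too and is bounded away from zero. Hence $\frac d{dt}U(\bar z)\le-ca$.

The derivative of a maximum of two absolutely continuous functions agrees almost everywhere with that of a function attaining the maximum. Thus
$$\tfrac d{dt}V(\bar z)\le-ca+Ca^q|\phi|^q\qquad\text{a.e. while }\bar z\in S.\tag{A.6}$$

*Step 3: the singular term.* Suppose that $\bar z\in S$ on an interval $I$ with $|I|\le1$. For small $c_*$, the quantity $\max_i|z_i|$ is bounded below on $I$ by a fixed positive constant. By (1), the first hypothesis of Lemma A.1 holds with $A=3\max_{i\le n}a_i$, and
$$|\phi|+|\phi|^q\le C(|z_1|+\varepsilon)^{-\beta}\qquad\text{on }I.$$

Suppose that the oscillation of $z_{n+1}$ equals $\omega_0$ on some initial part of $I$. Lemma A.1, applied to that part, gives $\omega_0\le2c_*+Ca$. This is false for small $c_*$ and $a$. So the lemma applies on all of $I$, and $\int_I|\phi|^q\,dt\le C$.

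Now integrate (A.6) over any interval $[t',t'']$ on which $\bar z\in S$, splitting it into pieces of length at most one. Since $q>1$, we can fix $a$ so small that
$$V(\bar z(t''))-V(\bar z(t'))\le-ca(t''-t')+Ca^q(t''-t'+1)\le-\tfrac{ca}2(t''-t')+v_0.\tag{A.7}$$

*Step 4: conclusion.* Initially $V(\bar z)\le1$. Applying (A.7) from the last time at which $V(\bar z)\le1$ shows that $V(\bar z)$ never exceeds $1+v_0<2$.

Put $T_*=4/(ca)$. By (A.7), $\bar z$ cannot stay in $S$ throughout $[0,T_*]$, so $V(\bar z)<v_0$ at some time in this interval. From then on, (A.7) gives $V(\bar z)\le2v_0$. Thus $N(\bar z)\le3/2$ throughout, and $N(\bar z)\le1/4$ from time $T_*$ on. Finally, uniform continuity gives $|N(z)-N(\bar z)|\le1/4$ for small $c_*$. $\blacksquare$

*Proof of Theorem 3.1.* We iterate Lemma A.2 over decreasing scales, in the manner of the homogeneity argument of [7]. Put $c_0=c_*/(2(2T_*)^\alpha)$ and
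$$\lambda_*=\max\{h/T_*,\ (\varepsilon/c_*)^{1/m}\},\qquad\lambda_k=\frac{2^{-k}t}{2T_*},\qquad\tau_k=t-2T_*\lambda_k .$$
Then $\tau_0=0$ and $\tau_{k+1}-\tau_k=T_*\lambda_k$. By (8),
$$\operatorname{osc}_{[\tau_k,t]}\zeta\le c_*\max\{\lambda_k,\lambda_*\}^\alpha .$$

By homogeneity, $N(z)$ is comparable to $\max_i|z_i|^{1/m_i}$. For large $C_0$, the condition $t\ge T_r$ therefore gives $N(z(0))\le\lambda_0$.

Let $j$ be the first index with $\lambda_j<\lambda_*$. Lemma A.2 gives $N(z(\tau_k))\le\lambda_k$ successively for $k\le j$. One more application, with $\lambda=\lambda_*$, gives
$$N(z)\le2\lambda_*\qquad\text{on }[\tau_j,t].\tag{A.8}$$
Either $\tau_j=0$, or $t-\tau_j=T_*\lambda_{j-1}\ge h$. Since $|e_i|\le Cr^\alpha N(z)^{m_i}$, the bound (9) follows after enlarging $C_0$. $\blacksquare$

## APPENDIX B: Proofs of Theorem 3.2 and Corollary 3.2

We keep the notation of Appendix A, with $\lambda_*=(\varepsilon/c_*)^{1/m}$. For fixed $r$, this number tends to zero with $\delta$.

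*Proof of Theorem 3.2(i).* Here $\alpha<1/2$. Fix $\alpha'\in(\alpha,1/2)$ and a path on which $x_{n+1}$ is locally $\alpha'$-Hölder. Let $r^*$ be the least $r\ge1$ such that
$$T_r\le T,\qquad\sup_{0<s\le T}s^{-\alpha}|x_{n+1}(T)-x_{n+1}(T-s)|\le c_0r^\alpha .$$
It is finite. For $r\ge r^*$, (A.8) with $t=T$ and $h=0$ gives $N(z(T))\le\lambda:=2\lambda_*$.

Let $L_H$ be the $\alpha'$-Hölder constant of $\zeta$ on $[T,H]$. For small $\delta$,
$$L_H(T_*\lambda)^{\alpha'}\le c_*\lambda^\alpha.\tag{B.1}$$
Lemma A.2 can then be applied on consecutive intervals of length $T_*\lambda$, starting at $T$. It gives $N(z)\le2\lambda$ on $[T,H]$, which implies (11). $\blacksquare$

*Proof of Theorem 3.2(ii).* Now $\alpha=1/2$, and (B.1) is unavailable. We compare the error with a random walk on dyadic scales.

Put $M(t)=r^{-1/2}\int_0^t\sigma\,dB$, $\ell=4/\eta$ and $\Lambda_0=\eta T/(16T_*)$. Choose $r^*$ so that, for $r\ge r^*$,
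$$N(z(0))\le\Lambda_0,\qquad\frac{4\bar\sigma^2T_*}{c_*^2r}\le2^{-\ell-2},\qquad P\Big\{\sqrt{T_*T}\sup_{[0,T]}|b|>\tfrac12c_*\sqrt r\Big\}\le\frac\eta2.\tag{B.2}$$
This choice involves neither $H$ nor $\delta$. Fix such an $r$, and take $\delta$ so small that $\lambda_*\le\Lambda_0$.

Let $\tau_0=0$, and let $\lambda_0\in[\Lambda_0,2\Lambda_0)$ have the form $2^j\lambda_*$ with $j\ge0$ an integer. Define
$$\tau_{k+1}=(\tau_k+T_*\lambda_k)\wedge\inf\big\{t\ge\tau_k:\ |M(t)-M(\tau_k)|\ge\tfrac12c_*\sqrt{\lambda_k}\big\}.$$
Call step $k$ *complete* if $\tau_{k+1}=\tau_k+T_*\lambda_k$. After a complete step put $\lambda_{k+1}=\max\{\lambda_k/2,\lambda_*\}$. Otherwise put $\lambda_{k+1}=2\lambda_k$.

By Doob's inequality, (A2) and (B.2), a step is incomplete with conditional probability at most $2^{-\ell-2}$. In particular, almost surely infinitely many steps are complete, and $\tau_k\to\infty$. For $j\in\{1,\ell\}$ we also have
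$$\mathbb E[\lambda_{k+1}^j\mid\mathcal F_{\tau_k}]\le(2^{-j}+2^{j-\ell-2})\lambda_k^j\le\tfrac34\lambda_k^j\qquad\text{on }\{\lambda_k>\lambda_*\}.\tag{B.3}$$

Suppose that every step with $\tau_k\le H$ satisfies
$$r^{-1/2}\int_{\tau_k}^{\tau_{k+1}\wedge H}|b|\,dt\le\tfrac12c_*\sqrt{\lambda_k}.\tag{B.4}$$
Then Lemma A.2 shows inductively that, for these steps,
$$N(z(\tau_k))\le\lambda_k,\qquad N(z)\le2\lambda_k\ \text{ on }[\tau_k,\tau_{k+1}\wedge H].\tag{B.5}$$
We now estimate the walk and verify (B.4).

*Descent.* Let $k_*$ be the first index with $\lambda_k=\lambda_*$. By (B.3),
$$\mathbb E\sum_{k<k_*}\lambda_k\le4\lambda_0\le8\Lambda_0 .$$
With probability at least $1-\eta/2$ we therefore have $T_*\sum_{k<k_*}\lambda_k\le T$. On this event, $\tau_{k_*}\le T$ and $T_*\lambda_k\le\sqrt{T_*T}\sqrt{\lambda_k}$ for $k<k_*$. Combining this with (B.2), we find that with probability at least $1-\eta$, $\tau_{k_*}\le T$ and (B.4) holds for all $k<k_*$.

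*Later excursions.* Consider the steps with $\lambda_k=\lambda_*$ and $\tau_k\le H$. At most $1+H/(T_*\lambda_*)$ of them are complete, and each is complete with conditional probability at least $1/2$. Their expected number is thus at most $2+2H/(T_*\lambda_*)$.

Put $R=\lambda_*^{1-\eta/2}$. After each such step the scale is at most $2\lambda_*$. By (B.3), $\lambda_k^\ell$ is then a supermartingale until the next visit to $\lambda_*$. The conditional probability of exceeding $R$ before that visit is at most $(2\lambda_*/R)^\ell=2^\ell\lambda_*^2$. Consequently,
$$P\{\lambda_k>R\text{ for some }k\ge k_*\text{ with }\tau_k\le H\}\le\Big(2+\frac{2H}{T_*\lambda_*}\Big)2^\ell\lambda_*^2\longrightarrow0 .$$
Steps with $\lambda_k\le R$ satisfy (B.4) whenever $T_*\sqrt R\sup_{[0,H]}|b|\le\frac12c_*\sqrt r$. The probability of this event tends to one.

By (B.5), with probability at least $1-\eta-o(1)$ we have $N(z)\le2R$ on $[T,H]$. On this event $|e_i|\le C\delta^{(1-\eta/2)m_i/m}$, with $C$ independent of $\delta$. This implies (12). $\blacksquare$

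*Proof of Corollary 3.2.* On $[0,T]$ the plant does not depend on the observer, so $N(z(T))\le2\lambda_*$ as in part (i). After time $T$,
$$\|\dot x-A_dx\|\le C\|e\|.\tag{B.6}$$

Follow the solution until the first time $\tau\ge T$ at which $\|e\|=1$ or $t=H$. By (B.6), $x$, $\dot x$ and $\hat x$ are bounded up to this time, uniformly in $\delta$. Thus the solution cannot explode earlier, and the events cannot accumulate.

Since $f$ is locally Lipschitz, the $\alpha'$-Hölder constant of $f(t,x,v)$ on $[T,\tau]$ is also bounded uniformly in $\delta$. Hence (B.1) holds on this interval for small $\delta$, and $\|e\|=O(\delta^{\alpha/m})$ there. It follows that $\tau=H$, and (B.6) gives (17). $\blacksquare$

## APPENDIX C: Proofs of Theorems 3.3 and 3.4

Put $\bar m=n+1/2$.

*Proof of Theorem 3.3.* Take $\omega_0$ and $K$ from Lemma A.1, with $\bar m$ in place of $m$ and with $A=1$, $c=1/2$ and $\beta=1/(2n+1)$. Set
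$$C_1=1+\underline\sigma^{-2}+32\omega_0^{-2},\qquad\gamma_0=\frac1{6KC_1}.$$
Then $\gamma_0\le1$ and $\gamma_0K\le\omega_0/4$.

Write $q=e_{n+1}$ and $Q(t)=\int_{t_0}^t\|\sigma\|^2ds$. Let $\tau$ be the first time $t\ge t_0$ at which
$$\rho(e(t))\ge\Lambda,\qquad\text{or}\qquad Q(t)\ge\underline\sigma^2l,\qquad\text{or}\qquad\int_{t_0}^t|b|\,ds\ge\sqrt\Lambda .$$
By (A3), $\tau-t_0\le Q(\tau)/\underline\sigma^2\le l$.

Partition $[t_0,\tau]$ by setting $\tau_0=t_0$, $\lambda_k=\max\{q(\tau_k)^2,\delta^{1/\bar m}\}$ and
$$\tau_{k+1}=\tau\wedge(\tau_k+\lambda_k)\wedge\inf\big\{t\ge\tau_k:\ |q(t)-q(\tau_k)|\ge\tfrac12\omega_0\sqrt{\lambda_k}\big\}.$$
By continuity, $\tau$ is reached in finitely many steps. All sums below run over the indices with $\tau_k<\tau$. For these indices $\lambda_k\le\Lambda$.

We claim that
$$\int_{\tau_k}^{\tau_{k+1}}|g_{n+1}|\,dt\le\gamma_0K\sqrt{\lambda_k}.\tag{C.1}$$
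If $\lambda_k=\delta^{1/\bar m}$, this follows from $|g_{n+1}|\le\gamma_0\delta^{-\beta}=\gamma_0\lambda_k^{-1/2}$. Otherwise, rescale by
$$z_i(t)=\lambda_k^{-(\bar m+1-i)}e_i(\tau_k+\lambda_kt),\qquad\varepsilon=\lambda_k^{-\bar m}\delta .$$
The rescaled interval has length at most one. On it, $|z_{n+1}|\ge1/2$ and $\operatorname{osc}z_{n+1}\le\omega_0$, and (13) gives the remaining hypothesis of Lemma A.1. That lemma yields (C.1), because $\beta\bar m=1/2$.

Every step except the last either has length $\lambda_k$ or changes $q$ by $\frac12\omega_0\sqrt{\lambda_k}$. In the second case, (C.1) shows that the increment $\Delta_k$ of $x_{n+1}$ satisfies $|\Delta_k|\ge\frac14\omega_0\sqrt{\lambda_k}$. Therefore
$$\sum_k\lambda_k\le\Lambda+(\tau-t_0)+16\omega_0^{-2}\sum_k\Delta_k^2 .$$
The Itô isometry and the definition of $\tau$ give $\mathbb E\sum_k\Delta_k^2\le2\mathbb EQ(\tau)+2\Lambda$. Thus
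$$\mathbb E\sum_k\lambda_k\le C_1\big(\Lambda+\mathbb EQ(\tau)\big).$$
On step $k$ we have $|q|\le\frac32\sqrt{\lambda_k}$. By (C.1),
$$2\,\mathbb E\int_{t_0}^\tau|q\,g_{n+1}|\,dt\le3\gamma_0K\,\mathbb E\sum_k\lambda_k\le\tfrac12\big(\Lambda+\mathbb EQ(\tau)\big).\tag{C.2}$$

Itô's formula gives
$$q(\tau)^2-q(t_0)^2=Q(\tau)+2\int_{t_0}^\tau q\,(b-g_{n+1})\,dt+2\int_{t_0}^\tau q\,\sigma\,dB .$$
The left side is at most $\Lambda$, and $2\int_{t_0}^\tau|qb|\,dt\le2\Lambda$. The stochastic integral has bounded quadratic variation and hence mean zero. Using (C.2), we obtain
$$\mathbb EQ(\tau)\le3\Lambda+\tfrac12\big(\Lambda+\mathbb EQ(\tau)\big),$$
so $\mathbb EQ(\tau)\le7\Lambda$.

If $\max_{[t_0,t_0+l]}\rho(e)<\Lambda$ and $\int_{t_0}^{t_0+l}|b|\,dt<\sqrt\Lambda$, then $Q(\tau)=\underline\sigma^2l$. Markov's inequality now gives (14). $\blacksquare$

*Proof of Theorem 3.4.* Let $\alpha\ge1/2$, $\rho(e)\le\Lambda$ and $\delta\le\Lambda^{\bar m}$. Then $X=|e_1|+\delta\le2\Lambda^{\bar m}$, and (1) gives
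$$|g_i|\le3|a_i|\big(r^{\alpha/m}X^{1/\bar m-1/m}\big)^iX^{1-i/\bar m}\le3\cdot2^i|a_i|\big(r^\alpha\Lambda^{\alpha-1/2}\big)^{i/m}X^{1-i/\bar m}.$$
So there is $c_1>0$, independent of $r$, $\Lambda$ and $\delta$, such that (13) holds whenever
$$r^\alpha\Lambda^{\alpha-1/2}\le c_1.\tag{C.3}$$

(i) Under either hypothesis, (C.3) holds for all small $\Lambda$. Apply (14) with $t_0=T$ and $l=\Lambda^{3/4}\le H-T$. The right side is at most
$$7\underline\sigma^{-2}\Lambda^{1/4}+P\Big\{\sup_{[T,H]}|b|\ge\Lambda^{-1/4}\Big\},$$
which tends to zero with $\Lambda$. This proves (15).

(ii) Note that $r^\alpha h_r^\alpha=h_r^{1/2}$. Hence (C.3) holds for $\Lambda=ch_r$ if $c\le1$ is small enough. Apply (14) on $[t-h_r,t]$. The lower bound in (16) fails with probability at most
$$7c\,\underline\sigma^{-2}+P\Big\{\sup_{[0,t]}|b|\ge\sqrt{c/h_r}\Big\}.$$
This is at most $\eta/2$ for small $c$ and large $r$.

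For the upper bound, choose $R$ with $P\{\sup_{[0,t]}(|b|+\|\sigma\|)>R\}\le\eta/4$. Let $\tilde x$ be defined by (3) with both coefficients replaced by zero whenever $|b|+\|\sigma\|>R$. Outside an event of probability at most $\eta/4$, it agrees with $x_{n+1}$ on $[0,t]$. Doob's inequality gives $\mathbb E(\operatorname{osc}_I\tilde x)^2\le C_R|I|$ for every interval $I\subset[0,t]$.

Put $h=Lh_r$ with $L\ge1$. If (8) fails for $\tilde x$, then for some $j\ge0$ its oscillation on $[t-2^{j+1}h,t]\cap[0,t]$ exceeds $c_0(2^jL)^\alpha h_r^{1/2}$. The probability of this is at most
$$2C_Rc_0^{-2}\sum_{j\ge0}(2^jL)^{1-2\alpha}.$$
Since $\alpha>1/2$, we can fix $L$, independently of $r$, so that this bound is at most $\eta/4$.

For large $r$ we have $T_r\le t$. Moreover, $\delta\le h_r^{\bar m}$ implies $(\delta/r^\alpha)^{1/m}\le h_r$. With probability at least $1-\eta/2$, Theorem 3.1 therefore gives
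$$|e_i|\le C_0(L+1)^{m_i}h_r^{\,n+3/2-i}\qquad\text{on }[t-h_r,t]$$
for all $i$. This completes the proof of (16). $\blacksquare$

## APPENDIX D: Proof of Theorem 4.1

Set $z_1(s)=\delta^{-1}e_1(\delta^{2/3}s)$ and $z_2(s)=\delta^{-1/3}e_2(\delta^{2/3}s)$, so that $\rho(e)=\delta^{2/3}\rho(z)$. Write $\varphi_\pm=\operatorname{fal}(\cdot,\pm\frac13,1)$. By Brownian scaling,
$$\dot z_1=z_2-k_1\varphi_+(z_1+\kappa),\qquad dz_2=-k_2\varphi_-(z_1+\kappa)\,ds+\sigma\,d\tilde B,\qquad|\kappa|\le1,$$
where $\tilde B$ is a Brownian motion. Let $\mathcal LY$ denote the drift of an Itô process $Y$. All constants below are independent of $\delta$.

Put $\mu=\sigma^2/2-k_1k_2\ne0$, $X=1+|z_1|$ and
$$V=1+\tfrac12z_2^2+k_2\int_0^{z_1}\varphi_-(w)\,dw .$$
Then
$$\mathcal LV=\tfrac12\sigma^2+k_2z_2\big[\varphi_-(z_1)-\varphi_-(z_1+\kappa)\big]-k_1k_2\,\varphi_-(z_1)\varphi_+(z_1+\kappa).$$
The bracket is $O(X^{-4/3})$. The product $\varphi_-(z_1)\varphi_+(z_1+\kappa)$ is bounded and equals $(1+\kappa/z_1)^{1/3}$ for $|z_1|\ge2$. Hence
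$$|\mathcal LV-\mu|\le C_2\big(|z_2|X^{-4/3}+X^{-1}\big).\tag{D.1}$$

We absorb this remainder with a bounded correction. Let
$$\chi=z_2V^{-1/2},\qquad U=\chi\int_0^{z_1}(1+|w|)^{-4/3}dw,\qquad Y_\pm=V+C_2(5\pm U).$$
Since $|U|\le3\sqrt2<5$, the quantities $V$, $Y_+$, $Y_-$ and $1+\rho(z)$ are comparable.

By (D.1), $|\mathcal LV|\le C\sqrt V$. Itô's formula then shows that the drift and the diffusion coefficient of $\chi$ are $O(V^{-1/2})$. Therefore the squared diffusion coefficient of $Y_\pm$ is at most $CY_\pm$, and
$$\mathcal LU=|z_2||\chi|X^{-4/3}+O(X^{-1}+V^{-1/2}).$$
Together with (D.1), this gives
$$\pm(\mathcal LY_\pm-\mu)\ge C_2(|\chi|-1)|z_2|X^{-4/3}-C\big(X^{-1}+V^{-1/2}\big).\tag{D.2}$$

Let $V\to\infty$. In the region $|z_2|\le X$ we have $X\to\infty$, and the right side of (D.2) tends to zero. In the region $|z_2|>X$ we have $|\chi|\to\sqrt2$ and $X^{-1}=o(|z_2|X^{-4/3})$, so its lower limit is nonnegative. Thus there is $R$ such that
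$$\mathcal LY_-\le\mu+\tfrac12|\mu|\ \text{ if }Y_-\ge R,\qquad\mathcal LY_+\ge\mu-\tfrac12|\mu|\ \text{ if }Y_+\ge R.\tag{D.3}$$
The drifts are bounded on $\{Y_\pm\le R\}$.

(i) Let $\mu<0$, and let $\varpi$ be the first time at which $Y_-\le R$. By (D.3) and optional stopping, $\mathbb E\varpi\le2Y_-(0)/|\mu|$. So $\varpi_\delta=\delta^{2/3}\varpi$ has the stated mean bound.

For small $\theta>0$,
$$\mathcal L(Y_-^{1+\theta})\le(1+\theta)Y_-^\theta\big(\mathcal LY_-+C\theta\big)\le0\qquad\text{on }\{Y_-\ge R\}.$$
Hence $\mathcal L(Y_-^{1+\theta})\le C$ everywhere. For every $\Lambda>0$, optional stopping gives
$$P\Big\{\max_{[\varpi,\,\varpi+H\delta^{-2/3}]}Y_-\ge\Lambda\delta^{-2/3}\Big\}\le\big(R^{1+\theta}+CH\delta^{-2/3}\big)\big(\delta^{2/3}/\Lambda\big)^{1+\theta}\longrightarrow0 .$$
Returning to the original variables proves (i).

(ii) Let $\mu>0$. Choose a convex $C^2$ function $\Phi$ that vanishes on $(-\infty,R]$ and has slope one on $[R+1,\infty)$. By (D.3), $\mathcal L\Phi(Y_+)$ is nonnegative everywhere and is at least $\mu/2$ on $\{Y_+\ge R+1\}$.

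Since $|\varphi_-|\le1$, for $s\ge1$ we have
$$|z_2(s)|\ge\big|z_2(s-1)+\sigma(\tilde B(s)-\tilde B(s-1))\big|-k_2 .$$
Conditioning on the past up to time $s-1$ gives $P\{Y_+(s)\ge R+1\}\ge c$. The process $z_2$ has bounded drift, so the stochastic integrals involved are martingales. Thus
$$\mathbb EY_+(s)\ge\mathbb E\Phi(Y_+(s))\ge c(s-1).$$

On the other hand, $\mathcal LY_-\le C$ and $\mathcal L(Y_-^2)\le CY_-$ everywhere. It follows that
$$\mathbb EY_+(s)^2\le C\,\mathbb EY_-(s)^2\le C\big(1+\rho(z(0))+s\big)^2 .$$
The Paley–Zygmund inequality now yields $P\{\rho(z(s))\ge cs\}\ge c$ for $s\ge C(1+\rho(z(0)))$. Returning to the original variables proves (ii). $\blacksquare$
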